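# ORACLES FOR PSPACE ARE NECESSARY FOR QUERY-EFFICIENT EXACT LEARNING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Every honest representation class of polynomial query complexity can be learned in polynomial time with an oracle in $\Sigma_2^p$. For targets of size $m$, however, such a learner may ask about $m$ times as many queries as necessary. We determine which oracles avoid this loss. For every $\varepsilon>0$ we construct an honest class that is learnable with $m^{\varepsilon}$ equivalence queries, but for which a polynomial-time learner with oracle $A$ and $O(m^{1-\varepsilon})$ equivalence and membership queries exists only if $\mathrm{PSPACE}\subseteq\mathrm{BPP}^A$. The construction also shows that the Littlestone dimension of a class of at most $2^m$ concepts given by a circuit is PSPACE-hard to approximate within $m^{1-\varepsilon}$. With membership queries alone, in contrast, an oracle in $\Sigma_3^p$ gives an at most quadratic loss.

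*Keywords:* Query Learning, Polynomial Space, Arithmetization, Littlestone Dimension

## 1. Introduction

In Angluin's model of exact learning [1], a class that can be learned with few queries need not be learnable in little time. One way to measure the difference is by the oracle that a polynomial-time learner needs. Improving on [6, 11], Köbler and Lindner [13] showed that an oracle in $\Sigma_2^p$ suffices for every honest class of polynomial query complexity. This holds for equivalence queries, for membership queries, and for both together. In [14] they treat further query types and show that the oracle in their general theorem cannot be moved to a lower level of the polynomial hierarchy unless the hierarchy collapses.

These results keep the number of queries polynomial, but they do not preserve the polynomial. The learners of [13] measure progress by counting representations. If $d$ queries suffice for targets of size $m$, this method yields $O(md)$ queries. An oracle in PSPACE, on the other hand, yields exactly $d$. This suggests a question that does not seem to have been considered: *which oracles suffice to learn with roughly as few queries as an unbounded learner?* One might hope that a finer use of hashing gives a bound polynomial in $d$, or at least that higher levels of the hierarchy reduce the factor $m$.

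Earlier hardness results leave this open. Blum's separation of PAC learning from mistake-bound learning [5] rests on one-way functions, which an NP oracle inverts. Blanc, Koch, Strassle and Tan [4] derive tradeoffs between time and the number of examples or mistakes from NP-hardness. Their concepts encode lexicographically first witnesses, and so an NP oracle removes the tradeoff.

More is known about computing the optimal mistake bound, or Littlestone dimension [16]. For explicitly listed classes this problem is studied in [9, 18, 19], where the existence of efficient, approximately optimal learners is left open. For classes given by a circuit, Schaefer [22] showed that computing the dimension exactly is PSPACE-complete. This does not settle the complexity of approximation. Indeed, the Vapnik-Chervonenkis (VC) dimension of such classes is $\Sigma_3^p$-complete, yet it can be approximated within a factor of 2 in AM [20].

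In this paper we show that, as soon as equivalence queries are allowed, any polynomial saving on the factor $m$ requires the full power of PSPACE. For every $\varepsilon>0$ we construct an honest class of VC dimension 1 with the following properties (Theorems 2 and 3).

- It is learnable with $m^\varepsilon$ equivalence queries.
- It is learnable in polynomial time, without an oracle, with $m$ equivalence queries.
- If it is learnable in polynomial time with an oracle $A$ and $O(m^{1-\varepsilon})$ queries, then $\mathrm{PSPACE}\subseteq\mathrm{BPP}^A$. Here the learner may use randomness, membership queries, and arbitrary circuits as hypotheses.

For probabilistic learners this characterizes the sufficient oracles exactly (Corollary 1). We also strengthen Schaefer's theorem to a gap of $m^\varepsilon$ versus $m^{1-\varepsilon}$, where $m$ is the trivial upper bound (Theorem 4). The accompanying upper bounds (Propositions 1 and 2) are variations of known arguments, included for comparison.

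The main difficulty is honesty. An honest class cannot admit just those concepts that list correct answers to hard questions, since its representations must be recognizable in polynomial time. We therefore admit wrong answers, but arrange that a wrong answer makes the rest of the concept largely predictable.

## 2. Preliminaries

We use the terminology of [13] over the alphabet $\{0,1\}$. Logarithms are to base 2.

A *representation class* $\mathcal R$ consists of a set $R$ of strings and a map $\mu$ that assigns a *concept* $\mu(r)\subseteq\{0,1\}^*$ to each $r\in R$. It is *honest* if both $r\in R$ and $x\in\mu(r)$ are decidable in polynomial time. We consider only classes in which $x\in\mu(r)$ implies $|x|\le|r|$. Let $R_m=\{r\in R:|r|\le m\}$ and $\mathcal C_m=\{\mu(r):r\in R_m\}$.

A learner receives $0^m$ and has to identify a target from $\mathcal C_m$. A *membership query* asks whether a string belongs to the target. An *equivalence query* presents a hypothesis $h\in R$. The teacher answers "Yes" if $\mu(h)$ is the target, and otherwise returns a *counterexample* from the symmetric difference. In an *extended* equivalence query, the hypothesis is any finite set of strings described by a circuit, which may have gates for the learner's oracle.

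A learner that may ask equivalence queries *finishes* when it receives "Yes". A learner restricted to membership queries finishes by giving a representation of the target.

**Definition 1** *A class is* learnable with $d(m)$ queries *of a given type if some deterministic learner, whose queries have length polynomial in $m$, finishes within $d(m)$ queries for every target in $\mathcal C_m$ and every teacher. No time bound is imposed unless one is stated. A* probabilistic *learner has to finish within $d(m)$ queries with probability at least $1/2$.*

We always assume that $d(m)$ is at least 1 and polynomially bounded. Giving the size bound $m$ to the learner only strengthens our lower bound, and the learners in Theorem 2 do not use it.

A *mistake tree* for a concept class is a complete binary tree whose inner nodes are labeled by strings, such that for every root-to-leaf path some concept contains exactly those labels on the path at which the path turns right. The *Littlestone dimension* is the largest depth of a mistake tree. It is a lower bound on the number of equivalence queries [16].

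For the upper bounds we use the hashing technique of [13] in the following form.

**Lemma 1** *Let $k\ge1$, and let $V_{w,q,a}$ be sets of strings such that the predicate $r\in V_{w,q,a}$ is in $\Sigma_k^p$. Here $q,a,r$ have length polynomial in $|w|$, and $q$ ranges over a nonempty set that is decidable in polynomial time given $w$. Put $M_w(q)=\max_a|V_{w,q,a}|$. Given $w$ and $0^e$, a string $q$ with*
$$M_w(q)\le(1+1/e)\min_{q'}M_w(q')$$
*can be computed in polynomial time with an oracle in $\Sigma_{k+1}^p$.*

**Proof.** We may pad all strings $r$ to a common length. A family of linear maps *hashes* a set $Y$ if each $y\in Y$ is separated from all other elements of $Y$ by one of the maps. For $b\ge1$, Lemma 4 of [13] provides a polynomially bounded exponent $l$ and a polynomial-size format for such families with two properties. If $M_w(q)\le b$, then some family hashes the powers $(V_{w,q,a})^l$ for all $a$. If some family does so, then $M_w(q)\le(1+1/e)b$.

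Call $b\ge 1$ *feasible* if such a family exists for some $q$. Call $0$ feasible if $M_w(q)=0$ for some $q$. A failure to hash is witnessed by one element together with a colliding partner for each map, so feasibility is in $\Sigma^p_{k+1}$. Every $b\ge\min_qM_w(q)$ is feasible. Binary search finds a feasible $b$ such that $b=0$ or $b-1$ is infeasible. Then $b\le\min_qM_w(q)$, and prefix search finds a corresponding $q$. □

## 3. Generating Trees of Small Rank

Our concepts will be paths in a tree. Their query complexity is governed by the rank of the tree (cf. [7]), also called its Strahler number.

**Definition 2** *A* guide *for a finite rooted tree picks one outgoing edge at every inner node. All other edges are* deviations. *The* rank *of the tree is the least $\rho$ such that, for some guide, every path from the root contains at most $\rho$ deviations.*

We need a tree of small rank whose nodes are easy to recognize, but for which a good guide is hard to compute. We start from the arithmetization of quantified boolean formulas.

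**Lemma 2** [23, 24] *Let $\varphi$ be a closed prenex quantified boolean formula, and let $n\ge2|\varphi|^2$. There are integer polynomials $P_0,\dots,P_n$ in $n$ variables, each of total degree at most $n$, with the following properties.*

*(i) $P_0$ is given by an arithmetic formula.*

*(ii) For each $j\ge1$ there is an index $i$ such that*
$$P_j(z)=\Phi_j\bigl(z,\,P_{j-1}(z^{j,0}),\,P_{j-1}(z^{j,1})\bigr).$$
*Here $z^{j,e}$ is $z$ with its $i$-th coordinate set to $e$, and $\Phi_j(z,u,v)$ is one of $uv$, $\;u+v-uv$, $\;(1-z_i)u+z_iv$.*

*(iii) $P_n(0,\dots,0)$ is 1 if $\varphi$ is true, and 0 otherwise.*

*The formula, the indices and the operations are computable from $\varphi$ in time polynomial in $n$.*

To obtain these parameters, linearize all $k$ variables of $\varphi$ before eliminating each quantifier. This takes $k(k+1)$ steps and keeps the degree at most $\max\{|\varphi|,2k\}$. Then pad with unused variables and further linearizations.

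Let us describe the idea. In an interactive proof, a false claim about $P_j$ leads to a false claim about $P_{j-1}$ unless the verifier's challenge is a root of a certain nonzero polynomial. Many claims can be treated together by passing a curve through them, as in [17]. We build a long string of claims in which no claim is ever dropped, and in which every new piece of the string serves as the challenge for all earlier claims.

As long as all claims are true, a guide predicts that the next piece is true as well. Once there is a false claim, the guide predicts that the next piece is a root. Whenever the prediction fails, a false claim appears at a lower level than before, and this can happen only $n$ times. A failure may be expensive, because the pieces are long. We therefore construct the pieces in the same way, recursively. To keep the string short we group claims by the logarithmic method of [3]. A constant-depth recursion with batch verification also appears, for a different purpose, in [21].

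Fix an integer $c\ge2$. Constants in $O$-terms may depend on $c$. Given $\varphi$, let $n$ be the least power of two with $n\ge\max\{2|\varphi|^2,n_0\}$, where $n_0$ is a sufficiently large constant depending on $c$. Put
$$B=n^c,\qquad D=B^c=n^{c^2}.$$
Let $p$ be the least prime with $p\ge n^{c^2+5c}$, and let $\mathbb F=\{0,\dots,p-1\}$ be the field with $p$ elements. We call its elements *symbols*.

Fix also $J\in\{1,\dots,n\}$, and let $f_j$ be $P_{\min\{j,J\}}$ reduced modulo $p$. For $j>J$ we redefine $z^{j,0}=z^{j,1}=z$ and $\Phi_j(z,u,v)=u$. Then $f_0,\dots,f_n$ satisfy the recurrence in Lemma 2. We also put $z^{0,0}=z^{0,1}=z$.

A *claim* of *level* $j$ is a triple $(j,z,v)$ with $0\le j\le n$, $z\in\mathbb F^n$ and $v\in\mathbb F$. It is *true* if $f_j(z)=v$.

A *curve of width* $r$ is an $n$-tuple $\gamma$ of polynomials in $\mathbb F[X]$ of degree less than $r$. A *table* for $\gamma$ is a string of $n^2r$ symbols $v_{j,s}$, where $0\le j<n$ and $0\le s<nr$. We will always have $nr\le p$. The symbol $v_{j,s}$ makes the claim $(j,\gamma(s),v_{j,s})$. The *polynomials of the table* are the polynomials $g_0,\dots,g_{n-1}$ of degree less than $nr$ with $g_j(s)=v_{j,s}$. Since $f_j\circ\gamma$ also has degree less than $nr$,
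$$g_j=f_j\circ\gamma\iff\text{all claims of level $j$ in the table are true.}\tag{1}$$

For $1\le t\le B$, let $I_t=\{t-2^\nu+1,\dots,t\}$, where $2^\nu$ is the largest power of two dividing $t$. The binary expansion of $t-1$ gives a partition of $\{1,\dots,t-1\}$ into intervals $I_s$. Let $U_t$ be the set of their indices $s$. With $b=\log B$ we have
$$|U_t|\le b,\qquad\sum_{t=1}^B|I_t|\le(b+1)B.\tag{2}$$

A *seed* is either a point of $\mathbb F^n$ or the special sign $\star$. For a list of $B^k$ seeds we now define $k$-blocks. These are the strings over $\mathbb F$ of a certain length $N_k$, divided into *segments* at fixed positions. Every symbol makes a claim, and some segments are subject to *checks*.

**Definition 3** *A 0-block is a segment consisting of one symbol $a$, called a* seed symbol. *It has no checks. It makes the claim $(n,z,a)$ if its seed is the point $z$, and the claim $(n,(0,\dots,0),1)$ if its seed is $\star$.*

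*Let $0\le k<c$ and $N=N_k$. Fix an extension $\mathbb K=\mathbb F(\alpha)$ of degree $N$, and identify $\mathbb F^N$ with $\mathbb K$ through the basis $1,\alpha,\dots,\alpha^{N-1}$. Divide a list of $B^{k+1}$ seeds into consecutive lists $\sigma_1,\dots,\sigma_B$ of equal length. A $(k+1)$-block has the form*
$$y_1w_1\,y_2w_2\cdots y_Bw_B.$$
*Here $y_t$ is a $k$-block for $\sigma_t$, with its own segments, claims and checks. We call $y_tw_t$* round $t$. *The string $w_t$ is a single segment consisting of the following tables.*

*(a) For each $s\in U_t$, a* test table. *Let $\gamma_s$ and $g_{s,j}$ be the curve and the polynomials defined by (b) in round $s$. The test table is a table for the unique curve $\eta$ of width $N$ with $\eta(\alpha)=\gamma_s(y_t)$. For its polynomials $h_j$ we check that*
$$h_j(\alpha)=g_{s,j}(y_t)\qquad(0\le j<n).$$
*The claims made by all symbols of $y_t$ and of these test tables are the* claims of round $t$.

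*(b) A* summary table. *List the claims of the rounds in $I_t$ as $(j_i,z_i,v_i)$, $0\le i<M$. Let $\gamma_t$ be the curve of width $2M$ with $\gamma_t(2i+e)=z_i^{\,j_i,e}$ for $e\in\{0,1\}$. The summary table is a table for $\gamma_t$, and its polynomials are denoted by $g_{t,j}$. For each $i$ we check that*
$$v_i=\begin{cases}f_0(z_i),&j_i=0,\\ \Phi_{j_i}\bigl(z_i,\;g_{t,j_i-1}(2i),\;g_{t,j_i-1}(2i+1)\bigr),&j_i\ge1.\end{cases}$$

For a list $\sigma$ of $B^k$ seeds, let $T_k(\sigma)$ be the following tree. Its nodes are the prefixes of $k$-blocks that end at a segment boundary and pass the checks of all their segments. The root is the empty string, and a child extends its parent by one segment.

**Lemma 3** *We have $N_c\le n^{c^2+5c}$. Given $\varphi$, $J$, $\sigma$ and $u$, one can decide in time polynomial in $n$ whether $u$ is a node of $T_c(\sigma)$.*

**Proof.** In a $(k+1)$-block, $y_t$ and the test tables of round $t$ have total length $N_k+|U_t|n^2N_k\le2bn^2N_k$. This is also the number of claims of round $t$. Hence the summary table has length at most $4bn^4N_k|I_t|$. By (2), and since $b=c\log n$,
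$$N_{k+1}\le\bigl(2bn^2+4b(b+1)n^4\bigr)BN_k\le n^5BN_k.$$
Thus $N_c\le(n^5B)^c=n^{c^2+5c}\le p$. In particular, every table has length at most $p$, so its width satisfies $nr\le p$.

The prime $p$ is found by trial division. An irreducible polynomial of degree $N$ over $\mathbb F$ can be found deterministically in time polynomial in $N$ and $p$ [25], and we use it to fix $\mathbb K$. The checks then require only interpolation, evaluation of univariate polynomials, and evaluation of $f_0$ and the $\Phi_j$. □

A block is *truthful* if all its claims are true. A list of seeds is *rigid* if it contains no $\star$ or if $f_n(0,\dots,0)\ne1$.

**Lemma 4** *Fix a list of seeds.*

*(i) A truthful block passes all checks.*

*(ii) Every choice of seed symbols that make true claims extends to exactly one truthful block. The part preceding the $i$-th seed symbol depends only on the first $i-1$ seeds and seed symbols. It can be computed from them in polynomial time with an oracle for $f_0,\dots,f_n$ on $\mathbb F^n$.*

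*(iii) A rigid list has at most one truthful block.*

**Proof.** In a truthful block, (1) gives
$$h_j(\alpha)=f_j(\eta(\alpha))=f_j(\gamma_s(y_t))=g_{s,j}(y_t),$$
which is check (a). Check (b) follows from (1) and the recurrence. This proves (i).

The level and the point of the claim made by a table symbol are computable in polynomial time from the preceding symbols and seeds. Filling in the tables from left to right proves (ii).

For a rigid list, each seed admits at most one symbol with a true claim. So (iii) follows from (ii). □

We now show that the entire tree has small rank, including all its nodes with false claims.

**Theorem 1** *If $\sigma$ is a rigid list of $D$ seeds, then $T_c(\sigma)$ has rank $O(n^{2c}\log n)$.*

**Proof.** Let $\rho_k$ be the largest rank of $T_k(\sigma)$ over all rigid lists of $B^k$ seeds, and put $\beta=B(\log p+2)$. Clearly $\rho_0\le1$. We show that
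$$\rho_{k+1}\le(n+1)\rho_k+\beta.\tag{3}$$
This implies $\rho_{k+1}+\beta\le(n+1)(\rho_k+\beta)$, and hence $\rho_c\le(n+1)^c(\beta+1)=O(n^{2c}\log n)$.

Let $\sigma=\sigma_1\cdots\sigma_B$ be rigid. Then each $\sigma_t$ is rigid. Consider a node $x$ of $T_{k+1}(\sigma)$ that consists of complete rounds. Let $\lambda(x)$ be the least level of a false claim among the claims of these rounds, or $n+1$ if there is none. Check (b) verifies claims of level 0 directly, so $\lambda(x)\ge1$. Moreover, $\lambda$ does not increase along a path.

Suppose that $x$ consists of $t-1<B$ rounds, and write $\lambda=\lambda(x)$. We define a set $Y(x)$ of at most $p$ strings in $\mathbb F^{N_k}$ such that
$$\text{if $xy_tw_t$ is a node and $y_t\notin Y(x)$, then }\lambda(xy_tw_t)<\lambda.\tag{4}$$

If $\lambda=n+1$, let $Y(x)$ be the set of truthful $k$-blocks for $\sigma_t$. By Lemma 4 it has at most one element. Every other $y_t$ makes a false claim, so (4) holds.

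If $\lambda\le n$, choose $s\in U_t$ such that some round in $I_s$ has a false claim of level $\lambda$. Then
$$G=g_{s,\lambda-1}-f_{\lambda-1}\circ\gamma_s$$
is a nonzero polynomial, since otherwise check (b) of round $s$ would show that claim to be true. Let $Y(x)$ be the set of roots of $G$ in $\mathbb K$. The degree of $G$ is less than $p$, so $|Y(x)|\le p$. To prove (4), suppose that all claims of level $\lambda-1$ in the test table for $s$ in $w_t$ are true. By check (a) and (1),
$$g_{s,\lambda-1}(y_t)=h_{\lambda-1}(\alpha)=f_{\lambda-1}(\eta(\alpha))=f_{\lambda-1}(\gamma_s(y_t)).$$
Hence $y_t\in Y(x)$. This proves (4).

Next we define the guide at the nodes $xu$, where $u$ is a node of $T_k(\sigma_t)$. If $u$ is a complete $k$-block, the guide picks any outgoing edge, provided there is one. Otherwise, the children of $xu$ correspond to the children of $u$ in $T_k(\sigma_t)$. Let $\omega(u)$ be the number of strings in $Y(x)$ that begin with $u$.

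- If $\omega(u)>0$, the guide picks a child with the largest value of $\omega$.
- If $\omega(u)=0$, it follows a fixed optimal guide for $T_k(\sigma_t)$.

Consider any path from the root. A deviation at a node with $\omega>0$ reduces $\omega$ by at least one half. So each round has at most $\log p+1$ such deviations. The segment $w_t$ contributes at most one more. Over all rounds this accounts for at most $\beta$ deviations.

All remaining deviations occur inside some $y_t$ at nodes with $\omega=0$, and each round has at most $\rho_k$ of them. If the path completes a round containing such a node, then $y_t\notin Y(x)$, and $\lambda$ decreases by (4). Since $1\le\lambda\le n+1$, this happens in at most $n$ rounds. At most one further round is left incomplete. This proves (3). □

## 4. Learning with Equivalence Queries

We first record what can be achieved for all honest classes. Part (ii) is a quantitative form of the halving argument in [6, 11, 13].

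**Proposition 1** *Let $\mathcal R$ be honest and learnable with $d(m)$ equivalence queries, or with $d(m)$ equivalence and membership queries. Then $\mathcal R$ is learnable in polynomial time, using queries of the same type,*

*(i) with $d(m)$ queries and an oracle in* PSPACE*, and*

*(ii) with $O(m\,d(m))$ queries and an oracle in $\Sigma_2^p$.*

**Proof.** Write $d=d(m)$, and restrict all queries to the polynomial length bound of the given learner. Whether a learner can finish within $k$ further queries is the outcome of a game with polynomially many moves of polynomial length. So an optimal query can be computed in polynomial space. This proves (i).

For (ii), let $V\subseteq R_m$ be the set of representations consistent with the answers so far. For a query $q$ and an answer $a$ other than "Yes" to an equivalence query, let $V_{q,a}\subseteq V$ be the set that remains consistent. Some $q$ satisfies $|V_{q,a}|\le(1-1/d)|V|$ for all such $a$. Otherwise we could answer each query of the given learner so that fewer than $|V|/d$ elements of $V$ are excluded. After $d$ queries some target would still be consistent, although the learner has not finished.

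Apply Lemma 1 with a polynomial $e\ge4d$. It finds a query that either finishes or shrinks $V$ by a factor of $1-1/(2d)$. Initially $|V|<2^{m+1}$, and $V$ never becomes empty. So $O(md)$ queries suffice. □

Now we define the hard class. Fix $0<\varepsilon<1/2$ and an integer $c\ge5/\varepsilon$. A *header* is a triple $H=(\varphi,J,\sigma)$ as in Section 3, where $\sigma$ is a list of $D$ seeds. Let $T_H=T_c(\sigma)$, and write $v\preceq u$ if the node $v$ is a prefix of the node $u$. Put $m=n^{c^2+5c+1}$. Since $m^\varepsilon\ge n^{5c+25}$, we have
$$n^{2c+1}\le m^\varepsilon,\qquad m^{1-\varepsilon}\le D/n^3.\tag{5}$$

A header together with a node $u$ of $T_H$ takes $O((Dn+N_c)\log p)=o(m)$ bits. We encode the pair by a string $\langle H,u\rangle$ of length exactly $m$ that begins with 1, using an encoding that can be computed and inverted in polynomial time. Define
$$\mu(\langle H,u\rangle)=\{\langle H,v\rangle:v\preceq u\},$$
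and let the empty word represent $\emptyset$. Let $\mathcal C_H$ consist of $\emptyset$ and the concepts $\mu(\langle H,u\rangle)$ for all nodes $u$ of $T_H$.

**Definition 4** *The representations of the class $\mathcal R_\varepsilon$ are the empty word and all strings $\langle H,u\rangle$ such that $H$ contains no $\star$ and $u$ is a node of $T_H$.*

**Lemma 5** *There is a learner that, for every header $H$ with a rigid list of seeds, identifies every target in $\mathcal C_H$ with at most $m^\varepsilon$ equivalence queries. All its hypotheses are from $\mathcal C_H$.*

**Proof.** The algorithm is given in Figure 1.

```
ask the empty word, and halt if the answer is "Yes"
let <H,u> be the counterexample
fix an optimal guide for T_H
loop
    let u = u_0, ..., u_k be the guided path from u to a leaf
    lo ← 0;  hi ← k
    repeat
        i ← floor((lo + hi)/2)
        ask <H,u_i>, and halt if the answer is "Yes"
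        let <H,v> be the counterexample
        if v is a prefix of u_i then hi ← i − 1 else lo ← i + 1
    until v is not a prefix of u_k
    u ← v
endloop
```

Fig. 1. Learning along a guide

Let the target be $\mu(\langle H,u^*\rangle)$. We maintain $u\preceq u^*$. In an iteration of the outer loop, let $i^*$ be the largest index with $u_{i^*}\preceq u^*$. There are three cases for a counterexample $\langle H,v\rangle$ to $\langle H,u_i\rangle$.

(i) $v\preceq u_i$. Then $v\not\preceq u^*$, so $i^*<i$.

(ii) $v=u_{i'}$ for some $i'>i$. Then $v\preceq u^*$, so $i^*>i$.

(iii) $v\not\preceq u_k$. Then $u\preceq v\preceq u^*$, and the path from $u$ to $v$ contains a deviation.

Thus the inner loop is a binary search for $i^*$. It ends with "Yes" or in case (iii), at the latest when $i=i^*$. Since $k+1\le m$, this takes at most $\log m+1$ queries.

Each new iteration of the outer loop passes a further deviation on the path to $u^*$. By Theorem 1, the total number of queries is $O(n^{2c}\log^2n)$. For large $n_0$ this is at most $n^{2c+1}$, which is at most $m^\varepsilon$ by (5). □

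**Theorem 2** *The class $\mathcal R_\varepsilon$ is honest and has VC dimension 1. It is learnable with $m^\varepsilon$ equivalence queries. It is also learnable in polynomial time, without an oracle, with $m$ equivalence queries.*

**Proof.** Honesty follows from Lemma 3. If two strings lie in a common concept, then they have the form $\langle H,v\rangle$ and $\langle H,u\rangle$ with $v\preceq u$, and no concept contains the second without the first. So no pair is shattered. The bound $m^\varepsilon$ follows from Lemma 5, since lists without $\star$ are rigid.

The polynomial-time learner first asks the empty word, and then always uses the last counterexample as its hypothesis. The counterexamples encode longer and longer prefixes of the target node. Hence there are at most $N_c+2\le m$ queries. □

## 5. Learning with Membership and Equivalence Queries

We now prove the lower bound, allowing both membership queries and extended equivalence queries. The first step turns a learner that asks few queries into a predictor for most seed symbols.

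Fix a header $H$. Call a node of $T_H$ a *seed node* if the next segment is a seed symbol. For a node $v$, let $\mathrm{List}(v)$ consist of the strings $\langle H,w\rangle$ such that $w\preceq v$, or $w$ is a child of a seed node that is a proper prefix of $v$. Order this list by the length of $w$, and then lexicographically. It is computable in time polynomial in $m$. If $v\preceq u$, then $\mathrm{List}(v)$ is an initial part of $\mathrm{List}(u)$, and the concepts $\mu(\langle H,v\rangle)$ and $\mu(\langle H,u\rangle)$ agree on $\mathrm{List}(v)$.

The *standard teacher* for the target $\mu(\langle H,u\rangle)$ answers a wrong hypothesis with the first counterexample in $\mathrm{List}(u)$. If the list contains none, it returns the least counterexample.

A query is *settled by* $v$ if it is

- a membership query for a string that is not of the form $\langle H,w\rangle$ with $w$ a proper descendant of $v$, or
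- an equivalence query whose hypothesis disagrees with $\mu(\langle H,v\rangle)$ somewhere on $\mathrm{List}(v)$.

If a query is settled by $v$, then it is settled by every descendant of $v$. Moreover, the standard teachers for all $u\succeq v$ give it the same answer. This answer can be computed from $H$ and $v$ in polynomial time, using the learner's oracle to evaluate the hypothesis.

For a deterministic learner $L$ and a seed node $v$, define $\mathrm{guess}_L(H,v)$ as follows. Simulate $L$ on input $0^m$, answering settled queries as above, until it asks a query that is not settled by $v$.

- If this is a membership query for $\langle H,w\rangle$, output the symbol that follows $v$ in $w$.
- If it is an equivalence query, output the least $a\in\mathbb F$ such that the hypothesis contains $\langle H,va\rangle$.

If there is no such query or no such $a$, the guess is 0.

**Lemma 6** *Let $u\in T_H$ be a complete $c$-block with seed symbols $a_1,\dots,a_D$, and let $v_i$ be the prefix preceding $a_i$. If $L$ finishes within $Q$ queries against the standard teacher for $u$, then $\mathrm{guess}_L(H,v_i)\neq a_i$ for fewer than $Q$ indices $i$.*

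**Proof.** Put $v_{D+1}=u$. In the run against the standard teacher, let $q_i$ be the position of the first query not settled by $v_i$. The final, correct hypothesis is not settled by any $v_i$. Hence
$$1\le q_1\le\dots\le q_{D+1}\le Q.$$
The computation of $\mathrm{guess}_L(H,v_i)$ reproduces this run up to query $q_i$. Suppose that the guess is wrong.

If query $q_i$ is a membership query for $\langle H,w\rangle$, then $w$ extends $v_ia$ for some $a\ne a_i$. So $w$ is not a descendant of $v_{i+1}$. If it is an equivalence query, then its hypothesis errs on one of the strings $\langle H,v_ia\rangle$, and all of these belong to $\mathrm{List}(v_{i+1})$. In both cases the query is settled by $v_{i+1}$, and so $q_{i+1}>q_i$. This can happen at most $Q-1$ times. □

To use the predictor we need a truthful prefix $v_i$, which is itself hard to compute. We obtain it by raising $J$ one level at a time. This way of combining downward and random self-reducibility is due to Impagliazzo and Wigderson [12]. It was applied to PSPACE in [26] and to learning in [8].

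**Theorem 3** *Let $A$ be any set. Suppose that a probabilistic polynomial-time learner with oracle $A$ learns $\mathcal R_\varepsilon$ with $O(m^{1-\varepsilon})$ membership and extended equivalence queries. Then $\mathrm{PSPACE}\subseteq\mathrm{BPP}^A$.*

**Proof.** We show how to decide a quantified boolean formula $\varphi$. Let $n,p,D,m$ be its parameters. By (5), the learner needs $O(D/n^3)$ queries. Cut it off after that many queries, and repeat it $3\log n$ times independently. The resulting learner asks $Q=O(D\log n/n^3)$ queries and fails against each standard teacher with probability at most $n^{-3}$. Let $L_\theta$ denote this learner with its random bits fixed to $\theta$.

*Predicting $P_J$ on most points.* Fix $J$. Choose $z_1,\dots,z_D\in\mathbb F^n$, an index $i\in\{1,\dots,D\}$, and $\theta$ uniformly and independently. Let $H=(\varphi,J,z_1\cdots z_D)$. By Lemma 4 there is a unique truthful block for $H$, and it gives a target in $\mathcal R_\varepsilon$. Its $i$-th seed symbol is $P_J(z_i)$, where all values are taken modulo $p$. Let $v_i$ be the prefix preceding this symbol. By Lemma 6,
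$$\Pr\bigl[\mathrm{guess}_{L_\theta}(H,v_i)\ne P_J(z_i)\bigr]\le\delta,\qquad\text{where }\ \delta=n^{-3}+Q/D=O(\log n/n^3).$$

By Lemma 4(ii), $v_i$ does not depend on $z_i$. Hence the tuple
$$\pi=\bigl(i,\ \theta,\ (z_l)_{l\ne i},\ v_i\bigr)$$
is independent of $z_i$. Let $G_\pi(z)$ be the guess obtained by inserting $z$ as the $i$-th seed of the header. Given $\pi$, this function is computable in polynomial time with oracle $A$. Call $\pi$ *good* if $G_\pi$ differs from $P_J$ on at most a fraction $1/(3n+3)$ of $\mathbb F^n$. By Markov's inequality, $\pi$ is good with probability at least $1-(3n+3)\delta$.

*Computing $P_J$ on all points.* Given a good $\pi$, we use the self-correction of [2, 15]. On input $z$, choose $z'\in\mathbb F^n$ uniformly. Interpolate a polynomial of degree at most $n$ through the values $G_\pi(z+sz')$ for $s=1,\dots,n+1$, and evaluate it at 0. Each point $z+sz'$ is uniformly distributed, so the result is $P_J(z)$ with probability at least $2/3$. Taking the majority of $O(n)$ trials reduces the error to $2^{-n}$.

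*Constructing the tuples.* For $J=1,\dots,n$ in turn, we sample a tuple $\pi_J$ as above. Only the computation of $v_i$ needs explanation. By Lemma 4(ii), it takes polynomially many values of $P_0,\dots,P_J$. We compute $P_0$ directly, obtain $P_1,\dots,P_{J-1}$ from $\pi_1,\dots,\pi_{J-1}$, and obtain each value of $P_J$ from two values of $P_{J-1}$ by the recurrence.

Once $\pi_J$ is stored, evaluating $G_{\pi_J}$ does not use the earlier tuples. So the time for each stage is bounded by one fixed polynomial. Finally, we use $\pi_n$ to compute $P_n(0,\dots,0)$, the truth value of $\varphi$. Summing over the possible first failures, the error probability is at most
$$n(3n+3)\delta+n^{O(1)}2^{-n}=O(\log n/n).$$
This is below $1/3$ for all but finitely many formulas. Since deciding quantified boolean formulas is PSPACE-complete, the theorem follows. □

Combining Theorems 2 and 3 with Proposition 1 answers the question from the introduction.

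**Corollary 1** *For every set $A$ the following are equivalent. In (ii) and (iii), the learner with oracle $A$ is probabilistic and runs in polynomial time.*

*(i) $\mathrm{PSPACE}\subseteq\mathrm{BPP}^A$.*

*(ii) Every honest class learnable with $d(m)$ equivalence queries is learnable with oracle $A$ and $d(m)$ equivalence queries. The same holds for equivalence and membership queries.*

*(iii) There are constants $k\ge1$ and $0<\xi<1$ such that every honest class learnable with $d(m)$ equivalence queries is learnable with oracle $A$ and $O(d(m)^k\,m^{1-\xi})$ membership and extended equivalence queries.*

**Proof.** If (i) holds, then the oracle in Proposition 1(i) can be simulated with exponentially small error, which gives (ii). Clearly (ii) implies (iii). If (iii) holds, apply it to $\mathcal R_\varepsilon$ with $\varepsilon=\xi/(k+1)$. This gives $O(m^{k\varepsilon+1-\xi})=O(m^{1-\varepsilon})$ queries, and Theorem 3 yields (i). □

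Since $\mathrm{BPP}^A\subseteq\Sigma^p_{j+2}$ for $A\in\Sigma_j^p$, higher levels of the hierarchy do not improve the exponent of $m$ in Proposition 1(ii) unless the hierarchy collapses.

**Corollary 2** *If condition (iii) of Corollary 1 holds for an oracle in $\Sigma_j^p$, then $\mathrm{PSPACE}=\Sigma_{j+2}^p$.*

Theorem 3 also applies to deterministic polynomial-time learners in the mistake-bound model. The current prediction rule of such a learner is a circuit with oracle gates, so a mistake bound $M$ gives a learner with $M+1$ extended equivalence queries.

## 6. Approximating the Number of Queries

So far we have not used the seed $\star$. It allows us to show that even estimating the query complexity is hard. A circuit $E$ with $2m$ inputs describes the class of concepts $\{x\in\{0,1\}^m:E(r,x)=1\}$, for $r\in\{0,1\}^m$. The Littlestone dimension of this class is at most $m$ and can be computed in polynomial space [22].

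**Theorem 4** *For every $0<\varepsilon<1/2$ it is PSPACE-hard, under polynomial-time many-one reductions, to distinguish the following two cases for the class described by a given circuit.*

*(i) Its Littlestone dimension is at least $m^{1-\varepsilon}$, and every deterministic learner needs at least $m^{1-\varepsilon}$ membership and extended equivalence queries.*

*(ii) Its Littlestone dimension is at most $m^\varepsilon$, and it is learnable with $m^\varepsilon$ equivalence queries whose hypotheses belong to the class.*

*This holds even for classes of VC dimension 1.*

**Proof.** Given $\varphi$, let $H=(\varphi,n,\star\cdots\star)$. By Lemma 3 we can construct in polynomial time a circuit that accepts $(r,x)$ exactly if $r=\langle H,u\rangle$ for a node $u$ of $T_H$ and $x\in\mu(r)$. The string $r=0^m$ gives the empty concept, so the circuit describes $\mathcal C_H$. As in Theorem 2, the VC dimension is 1.

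If $\varphi$ is false, then the list of seeds is rigid, and (ii) follows from Lemma 5.

If $\varphi$ is true, then every seed symbol makes a true claim, whatever its value. By Lemma 4, every sequence $a_1,\dots,a_D$ of seed symbols extends to a complete block in $T_H$, and the prefix $v_i$ preceding $a_i$ depends only on $a_1,\dots,a_{i-1}$. Label the node $a_1\cdots a_{i-1}$ of the complete binary tree of depth $D$ by $\langle H,v_i1\rangle$. This is a mistake tree, so the Littlestone dimension is at least $D$.

Moreover, given a deterministic learner $L$, we can successively choose $a_i\ne\mathrm{guess}_L(H,v_i)$. By Lemma 6, $L$ needs more than $D$ queries for the resulting target. Since $D\ge m^{1-\varepsilon}$ by (5), case (i) holds. □

## 7. Learning with Membership Queries

The results of [13] give the same oracle for all three query types. Once the number of queries matters, membership queries alone behave differently. The reason is that $d$ such queries can distinguish at most $2^d$ concepts. The greedy strategy (cf. [6, 10]) is therefore nearly optimal if it counts concepts instead of representations.

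**Proposition 2** *If an honest class is learnable with $d(m)$ membership queries, then it is learnable in polynomial time with $O(d(m)^2)$ membership queries and an oracle in $\Sigma_3^p$.*

**Proof.** Write $d=d(m)$. Call $r\in R_m$ *canonical* if no earlier element of $R_m$, in length-lexicographic order, represents the same concept. The queries that the given learner asks for the target $\mu(r)$ distinguish it from every other concept in $\mathcal C_m$. So $r$ is canonical if and only if there is a set of strings of polynomial total length on which the concept of every earlier representation differs from $\mu(r)$. This is a $\Sigma_2^p$ condition.

Let $V$ be the set of canonical representations consistent with the answers so far. Initially $|V|\le2^d$. If $|V|\ge2$, then for some query both answers leave at most $(1-1/(2d))|V|$ elements. Otherwise, answering the given learner by the majority vote of $V$ would leave more than $|V|/2\ge1$ concepts when it finishes.

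By Lemma 1 with $k=2$ and a polynomial $e\ge4d$, we can find a query that shrinks $V$ by a factor of $1-1/(4d)$. After $O(d^2)$ queries a single element remains. An oracle in $\Sigma_2^p$ detects this and finds the element. □

We close with two questions. The first is whether the oracle in Proposition 2 can be lowered to $\Sigma_2^p$. The second concerns Theorem 3, whose reduction uses randomness even when the learner is deterministic. We do not know whether a deterministic learner forces $\mathrm{PSPACE}\subseteq\mathrm P^A$.
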